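\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Privacy-preserving Incremental ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy-preserving incremental alternating direction method of multipliers (PI-ADMM1) solves a consensus problem by passing a token around a cycle of agents, each of which secretly rescales its step size. The main theorem of Ye, Chen, Xiao, Skoglund and Poor states that, for smooth and possibly nonconvex local functions, the iterates have limit points and these satisfy the Karush-Kuhn-Tucker (KKT) conditions. We give a simpler, self-contained proof. The augmented Lagrangian equals the objective at the token plus one gap per agent, and each gap is comparable to the squared distance from the agent's state to the token. By the triangle inequality, a local update shrinks this distance by a large factor, so the gap decreases. No cross term has to be estimated. The proof needs a weaker step size condition than the original theorem, and this condition does not involve the number of agents.
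\end{abstract}

\begin{IEEEkeywords}
Consensus optimization; incremental ADMM; nonconvex convergence analysis; majorization-minimization.
\end{IEEEkeywords}

\section{Introduction}

Let the agents $\mathcal{V}=\{1,\dots,N\}$ be the nodes of a network $\mathcal{G}=(\mathcal{V},\mathcal{E})$ that has no coordinator. Agent $i$ holds a private function $f_i:\mathbb{R}^p\to\mathbb{R}$, and the common task is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^p}~f(x):=\sum_{i=1}^N f_i(x).
\end{equation}
Incremental versions of the alternating direction method of multipliers (ADMM) address (\ref{eq:problem}) with one transmission per iteration: a token travels through the network, and only the agent holding it computes. In PI-ADMM1, introduced by Ye et al. \cite{Ye}, the token follows a Hamiltonian cycle. To mask its variables, the active agent multiplies the step size $\rho$ by a private factor $\gamma_k$ at iteration $k$.

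The main theorem on this method, \cite[Theorem 1]{Ye}, says that the masking does not destroy exactness: limit points exist and satisfy the Karush-Kuhn-Tucker (KKT) conditions. Our purpose is to prove that theorem by a simpler argument.

\subsection{Related Works}

One line of work analyzes nonconvex ADMM through descent of the augmented Lagrangian. Hong et al. \cite{Hong} treat consensus ADMM with essentially cyclic updates. They identify the multipliers with gradients, bound the Lagrangian below by the objective, and show that the primal descent outweighs the dual ascent. Random walks are handled in \cite{Walkman}. In these ADMM schemes the exact primal step minimizes the Lagrangian, which is no longer true when $\gamma_k\ne1$. The proof in \cite{Ye} therefore expands the change of the Lagrangian by the cosine identity and splits a cross term by Young's inequality. It then absorbs the dual increment into the primal and token increments, which brings $N$ into the step size condition. Rescaled updates appeared earlier in NESTT-E \cite{NESTT}, with randomly sampled agents and factors that are constant in time, and its authors note that the factors complicate the analysis.

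A second line of work uses majorization. Themelis and Patrinos \cite[Sec.~3]{Themelis} interpret the augmented Lagrangian along Douglas-Rachford iterates as the minimum of an upper model of the objective. They obtain tight step size ranges from an expansion between consecutive iterates. The Finito/MISO method \cite{Finito,Mairal} stores one quadratic upper model per function and moves the base point of one model to the current iterate at each step. Its analyses in \cite{Mairal,Latafat} write the Lyapunov function as the objective plus nonnegative approximation errors.

\subsection{Motivation and Contributions}

Descent is immediate for Finito/MISO, because the base point lands exactly on the current iterate and its error drops to zero. Our observation is that in PI-ADMM1 the state lands so close to the token that the same reasoning works with the crudest bounds on the error. We never expand $f_i$ between the old and the new state. Both are compared with the token, and the value of $f_i$ there cancels.

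The decomposition into objective and errors is borrowed from \cite{Mairal,Latafat}. The gradient identity, the lower bound, the token step and the final passage over one cycle are standard \cite{Hong,Ye}. All of them are proved below. Our contributions are the following.
\begin{itemize}
\item We replace the descent computation of \cite{Ye} by two one-line estimates, (\ref{eq:closer}) and (\ref{eq:local}). They require no cosine identity, no Young's inequality and no balancing of dual ascent against primal descent.
\item The decrease is measured directly by the consensus residual, with a coefficient independent of $\gamma_k$. Hence the usual detour through vanishing primal and dual increments is not needed.
\item We obtain \cite[Theorem 1]{Ye} in full, under a weaker condition on $\gamma_k$ that does not depend on $N$.
\end{itemize}

Section II recalls the algorithm. Section III states the convergence result and adds two remarks on privacy, and Section IV concludes. The two steps of the convergence proof form Appendices A and B.

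\section{Incremental ADMM with Step Size Perturbation}

Giving each agent its own copy of the variable turns (\ref{eq:problem}) into
\begin{equation}\label{eq:consensus}
\min_{\bm{x},z}~\sum_{i=1}^N f_i(x_i),\quad\text{s.t. } x_i=z,~i\in\mathcal{V},
\end{equation}
where $\bm{x}=[x_1,\dots,x_N]$. With multipliers $\bm{y}=[y_1,\dots,y_N]$ and $\rho>0$, its augmented Lagrangian is
\begin{equation}\label{eq:lagrangian}
\begin{aligned}
\mathcal{L}_\rho(\bm{x},\bm{y},z)=\sum_{i=1}^N\Big[&f_i(x_i)+\langle y_i,z-x_i\rangle\\
&+\frac{\rho}{2}\|z-x_i\|^2\Big],
\end{aligned}
\end{equation}
and its KKT conditions are
\begin{equation}\label{eq:kkt}
x_i=z,\quad y_i=\nabla f_i(x_i)\quad(i\in\mathcal{V}),\qquad\sum_{i=1}^N y_i=\bm{0}.
\end{equation}

PI-ADMM1 is listed as Algorithm 1.\footnote{Algorithm 2 of \cite{Ye} prints the initial multiplier as $-\rho\upsilon$. The relation required and used in the proofs of \cite{Ye} is $x_i^0-y_i^0/\rho=\bm{0}$, and we follow that relation. Our $\gamma_k$ is written $\gamma_{i_k}^k$ there.} At iteration $k$, agent $i=i_k:=(k\bmod N)+1$ computes
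\begin{subequations}
\begin{align}
x_i^{k+1}&=\arg\min_x f_i(x)+\frac{\rho\gamma_k}{2}\Big\|z^k-x+\frac{y_i^k}{\rho\gamma_k}\Big\|^2,\label{eq:x}\\
y_i^{k+1}&=y_i^k+\rho\gamma_k\big(z^k-x_i^{k+1}\big),\label{eq:y}\\
z^{k+1}&=z^k+\frac1N\Big[x_i^{k+1}-x_i^k-\frac{y_i^{k+1}-y_i^k}{\rho}\Big],\label{eq:z}
\end{align}
\end{subequations}
and all other agents keep their variables.

\begin{algorithm}[t]
\caption{PI-ADMM1 \cite{Ye}}
\begin{algorithmic}[1]
\STATE \textbf{initialize} $z^0=\bm{0}$; each agent $i$ picks a private $\upsilon_i\in\mathbb{R}^p$ and sets $x_i^0=\upsilon_i$, $y_i^0=\rho\upsilon_i$;
\FOR{$k=0,1,\dots$}
\STATE agent $i_k$, holding $z^k$, \textbf{draws} a private $\gamma_k>0$;
\STATE it \textbf{computes} (\ref{eq:x})--(\ref{eq:z});
\STATE it \textbf{passes} $z^{k+1}$ to agent $i_{k+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two identities follow directly from the updates. The first,
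\begin{equation}\label{eq:sum}
\sum_{i=1}^N\big[y_i^k+\rho(z^k-x_i^k)\big]=\bm{0},\quad k\ge0,
\end{equation}
holds at $k=0$ and is preserved by (\ref{eq:z}). Next, the optimality condition of (\ref{eq:x}) says that $\nabla f_i(x_i^{k+1})$ equals the right-hand side of (\ref{eq:y}). Every agent is active during the first $N$ iterations, so
\begin{equation}\label{eq:grad}
y_i^k=\nabla f_i(x_i^k),\quad i\in\mathcal{V},~k\ge N.
\end{equation}

\section{Convergence and Privacy Analysis}

\subsection{Convergence Analysis}

\begin{assumption}
The network contains the Hamiltonian cycle $1\to2\to\cdots\to N\to1$.
\end{assumption}

\begin{assumption}
Every $f_i$ has an $L$-Lipschitz gradient, where $L>0$, and $f(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}

In particular, $f$ is bounded below. In \cite{Ye} coercivity is assumed for $\sum_i f_i(x_i)$ as a function of $\bm{x}$, which gives coercivity of $f$ by restriction to $x_1=\dots=x_N$. Our condition on the parameters is
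\begin{equation}\label{eq:cond}
\rho>L,\qquad\gamma_k\ge\frac{3L}{\rho-L},\quad k\ge0.
\end{equation}
It gives $\rho\gamma_k>L$, so (\ref{eq:x}) is a strongly convex problem and the iterates are well defined. The condition of \cite[Theorem 1]{Ye} is
\begin{equation}\label{eq:oldcond}
\rho>L,\quad\gamma_k>\max\Big\{\frac{2\rho^2+4\rho+1}{\rho-L},\,2(\rho+2)N\Big\},
\end{equation}
which implies (\ref{eq:cond}) because $4\rho>3L$.

Define the \emph{gap} between $f_i$ and its quadratic model based at $x$ by
\[
e_i(z,x):=f_i(x)+\langle\nabla f_i(x),z-x\rangle+\frac{\rho}{2}\|z-x\|^2-f_i(z).
\]
Substituting (\ref{eq:grad}) into (\ref{eq:lagrangian}) gives, for every $z$ and every $k\ge N$,
\begin{equation}\label{eq:split}
\mathcal{L}_\rho(\bm{x}^k,\bm{y}^k,z)=f(z)+\sum_{i=1}^N e_i(z,x_i^k).
\end{equation}
The textbook Taylor estimate shows that a gap is comparable to a squared distance.

\begin{lemma}\label{lem:gap}
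Under Assumption 2 with $\rho>L$, all $x,z\in\mathbb{R}^p$ satisfy
\[
\frac{\rho-L}{2}\|z-x\|^2\le e_i(z,x)\le\rho\|z-x\|^2.
\]
\end{lemma}
\begin{proof}
With $d=z-x$,
\[
e_i(z,x)=\frac{\rho}{2}\|d\|^2-\int_0^1\langle\nabla f_i(x+td)-\nabla f_i(x),d\rangle\,\mathrm{d}t.
\]
The integral has absolute value at most $\frac L2\|d\|^2$, and $L<\rho$.
\end{proof}

A gap must therefore decrease when the state moves much closer to the token. The next lemma rests on the fact that every local update after the first cycle is such a move. Write $\mathcal{L}^k:=\mathcal{L}_\rho(\bm{x}^k,\bm{y}^k,z^k)$.

\begin{lemma}\label{lem:descent}
Under Assumptions 1 and 2 and condition (\ref{eq:cond}), for all $k\ge N$,
\begin{equation}\label{eq:descent}
\mathcal{L}^k-\mathcal{L}^{k+1}\ge\frac{\rho}{2}\|z^k-x_{i_k}^{k+1}\|^2+\frac{N\rho}{2}\|z^{k+1}-z^k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix A.
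\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. In every run of PI-ADMM1 that satisfies (\ref{eq:cond}), and hence in every run that satisfies (\ref{eq:oldcond}), the sequence $(\bm{x}^k,\bm{y}^k,z^k)$ is bounded and $x_i^k-z^k\to\bm{0}$ for all $i\in\mathcal{V}$. The sequence has limit points, and each of them satisfies the KKT conditions (\ref{eq:kkt}) of problem (\ref{eq:consensus}).
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

The factors $\gamma_k$ may be unbounded and may depend on the past in any way. Condition (\ref{eq:oldcond}) forces $\gamma_k>4N$, whereas (\ref{eq:cond}) admits an interval of factors around $1$ whenever $\rho>4L$. We chose (\ref{eq:cond}) for brevity of the proof and do not claim that it is sharp. For constant factors and random sampling, the condition of \cite[Theorem 3.1]{NESTT} reduces in our notation to the weaker requirement $\rho>L$, $\rho\gamma>2L$.

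\begin{remark}
The Lagrangian can increase during the first cycle. Thus the monotonicity stated in \cite[Lemma 4]{Ye} should be read for $k\ge N$, which is enough for the theorem.
\end{remark}
\begin{proof}
Take $f_i(x)=\frac L2\|x\|^2$ for all $i$, and $\upsilon_1\neq\bm{0}$. Then $\mathcal{L}^0=-\frac{\rho-L}{2}\sum_i\|\upsilon_i\|^2<0$, while $\mathcal{L}^N\ge0$ by (\ref{eq:split}) and Lemma \ref{lem:gap}.
\end{proof}

\subsection{Privacy Analysis}

This subsection is not used in the convergence proof. The privacy statements \cite[Theorems 2 and 3]{Ye} concern an observer who tries to solve the equations $y_i^0=\rho x_i^0$, (\ref{eq:y}) and (\ref{eq:z}). They are argued by counting equations and unknowns. The ambiguity can instead be written down.

\begin{remark}\label{rem:privacy}
Fix an agent $i$. These equations determine none of the vectors $x_i^k$, $y_i^k$, even if all tokens, all factors and all variables of the other agents are known.
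\end{remark}
\begin{proof}
Choose $\delta^0\ne\bm{0}$. Put $\delta^{k+1}=\delta^k/(1+\gamma_k)$ if $i_k=i$, and $\delta^{k+1}=\delta^k$ otherwise. Replace $(x_i^k,y_i^k)$ by $(x_i^k+\delta^k,y_i^k+\rho\delta^k)$ for all $k$. The vectors $x_i^k-y_i^k/\rho$ are unchanged, so the initial relation and (\ref{eq:z}) still hold. So does (\ref{eq:y}), since $\delta^{k+1}=\delta^k-\gamma_k\delta^{k+1}$ when $i_k=i$. No $\delta^k$ is zero.
\end{proof}

Remark \ref{rem:privacy} concerns only exact recovery, by an observer who uses no prior knowledge of $f_i$. Approximate recovery is possible.

\begin{remark}
In the setting of Theorem \ref{thm:main}, an observer of all tokens who knows $\rho$ can estimate $x_i^k$ and $y_i^k$ with errors tending to zero as $k\to\infty$.
\end{remark}
\begin{proof}
By (\ref{eq:z}), $s_i^k:=x_i^k-y_i^k/\rho$ is $N$ times the sum of the token increments made by agent $i$ before iteration $k$, so it is observable. The estimates $z^k$ and $\rho(z^k-s_i^k)$ have errors $z^k-x_i^k$ and $\rho(z^k-x_i^k)$, which tend to zero by Theorem \ref{thm:main}.
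\end{proof}

\section{Conclusions}

After its first cycle, PI-ADMM1 is a majorization-minimization method. The local update moves the base point of one upper model toward the token, and the token update minimizes the sum of the models. The private factor matters only through how close to the token the base point lands. This gives a short proof of the KKT theorem of \cite{Ye}, under a step size condition that is independent of the size of the network.

\appendices

\section{Proof of Lemma \ref{lem:descent}}

Fix $k\ge N$ and put
\[
i=i_k,\quad a=\|z^k-x_i^k\|,\quad b=\|z^k-x_i^{k+1}\|,\quad\kappa=\frac{\rho\gamma_k}{L}.
\]
Condition (\ref{eq:cond}) reads $(\rho-L)\kappa\ge3\rho$. In particular $\kappa\ge3$, so $(\kappa-1)^2\ge\kappa$. By (\ref{eq:y}), (\ref{eq:grad}) and the triangle inequality,
\begin{equation}\label{eq:closer}
\kappa b=\frac1L\|y_i^{k+1}-y_i^k\|\le\|x_i^{k+1}-x_i^k\|\le a+b.
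\end{equation}
Hence $a^2\ge(\kappa-1)^2b^2\ge\kappa b^2$.

With the token held at $z^k$, the local update changes only the $i$-th gap in (\ref{eq:split}). By Lemma \ref{lem:gap}, it lowers the Lagrangian by
\begin{equation}\label{eq:local}
e_i(z^k,x_i^k)-e_i(z^k,x_i^{k+1})\ge\frac{\rho-L}{2}\kappa b^2-\rho b^2\ge\frac{\rho}{2}b^2.
\end{equation}
The function $\mathcal{L}_\rho(\bm{x}^{k+1},\bm{y}^{k+1},\cdot)$ is quadratic with Hessian $N\rho I$, and its gradient vanishes at $z^{k+1}$ by (\ref{eq:sum}). Moving the token from $z^k$ to $z^{k+1}$ therefore lowers it by a further $\frac{N\rho}{2}\|z^{k+1}-z^k\|^2$. Adding the two decreases gives (\ref{eq:descent}).\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}

The gaps in (\ref{eq:split}) are nonnegative, and $\mathcal{L}^k$ is nonincreasing for $k\ge N$ by Lemma \ref{lem:descent}. Thus
\[
-\infty<\inf f\le f(z^k)\le\mathcal{L}^k\le\mathcal{L}^N,\quad k\ge N.
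\]
So $z^k$ is bounded by coercivity, $\mathcal{L}^k$ converges, and both terms on the right of (\ref{eq:descent}) tend to zero.

Fix $i\in\mathcal{V}$. For $k\ge N$, let $j\in\{k-N,\dots,k-1\}$ be the iteration with $i_j=i$. Then $x_i^k=x_{i_j}^{j+1}$, and
\[
\|x_i^k-z^k\|\le\|x_{i_j}^{j+1}-z^j\|+\sum_{l=j}^{k-1}\|z^{l+1}-z^l\|\to0
\]
as $k\to\infty$, since the sum has at most $N$ terms. Hence $\bm{x}^k$ is bounded, and so is $\bm{y}^k$ by (\ref{eq:grad}). Limit points therefore exist, and every limit point $(\bm{x}^*,\bm{y}^*,z^*)$ has $x_i^*=z^*$ for all $i$. Passing to the limit in (\ref{eq:grad}) and (\ref{eq:sum}) along the corresponding subsequence gives $y_i^*=\nabla f_i(x_i^*)$ and $\sum_i y_i^*=\bm{0}$. These are the conditions (\ref{eq:kkt}).\hfill$\square$

\begin{thebibliography}{9}

\bibitem{Ye}
Y.~Ye, H.~Chen, M.~Xiao, M.~Skoglund, and H.~V. Poor, ``Privacy-preserving incremental ADMM for decentralized consensus optimization,'' arXiv:2003.10615, Mar. 2020.

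\bibitem{Hong}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, 2016; arXiv:1410.1390.

\bibitem{Walkman}
X.~Mao, K.~Yuan, Y.~Hu, Y.~Gu, A.~H. Sayed, and W.~Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1804.06568.

\bibitem{NESTT}
D.~Hajinezhad, M.~Hong, T.~Zhao, and Z.~Wang, ``NESTT: A nonconvex primal-dual splitting method for distributed and stochastic optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2016; arXiv:1605.07747.

\bibitem{Themelis}
A.~Themelis and P.~Patrinos, ``Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol.~30, no.~1, 2020; arXiv:1709.05747.

\bibitem{Finito}
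A.~Defazio, T.~Caetano, and J.~Domke, ``Finito: A faster, permutable incremental gradient method for big data problems,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2014.

\bibitem{Mairal}
J.~Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, 2015; arXiv:1402.4419.

\bibitem{Latafat}
P.~Latafat, A.~Themelis, M.~Ahookhosh, and P.~Patrinos, ``Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity,'' \emph{SIAM J. Optim.}, vol.~32, no.~3, 2022; arXiv:2102.10312.

\end{thebibliography}
\end{document}
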